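# Certifying Causal Models from their Separating Sets is Polynomial by Axioms, but coNP-hard for Gaussians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms such as FCI+ store one minimal separating set for each edge they remove. This *minimal independence model* identifies the equivalence class of the causal graph. We ask when it also implies the other independences of that graph. For maximal ancestral graphs without selection bias we give an exact, polynomial-time criterion for implication under the compositional graphoid axioms. With selection bias the criterion reduces the question to the undirected part of the graph. For Gaussian distributions the same question is coNP-hard, already for DAGs of bounded degree.

## 1 Preliminaries

We first fix notation and collect the published results used below. Richardson and Spirtes (2002) give a full account of ancestral graphs.

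### 1.1 Graph and independence terminology

Sets are written in boldface, and braces around single nodes are dropped. In a graph with directed, bidirected and undirected edges, $X$ is *anterior* to $Y$ if $X=Y$ or some path from $X$ to $Y$ has every edge undirected or directed towards $Y$. We write $Ant(\mathbf X)$ for the nodes anterior to a member of $\mathbf X$, and $Pa(Y)$ for the parents of $Y$. A set $\mathbf A$ is *anterior* if $Ant(\mathbf A)=\mathbf A$.

The graph is *ancestral* if no node is anterior to a node from which it receives an arrowhead, and nodes with an undirected edge receive no arrowheads. A set $\mathbf Z$ *m-separates* two nodes outside it if every path between them has a noncollider in $\mathbf Z$, or a collider that is neither in $\mathbf Z$ nor an ancestor of it. A *maximal ancestral graph* (MAG) is an ancestral graph in which every nonadjacent pair can be m-separated. A separating set is *minimal* if no proper subset separates the same pair.

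The *undirected part* of a MAG $\mathcal M$ is the subgraph over the nodes that have an undirected edge. These nodes form an anterior set. If there are none, $\mathcal M$ is *without selection bias*. We write $\mathcal M_{\mathbf A}$ for the subgraph over $\mathbf A$. The undirected *augmented graph* $\mathcal M^a_{\mathbf A}$ joins two nodes if $\mathcal M_{\mathbf A}$ has a path between them whose inner nodes are all colliders. For a DAG this is the moral graph.

The statement "$\mathbf X$ is independent of $\mathbf Y$ given $\mathbf Z$" is written $\langle \mathbf X,\mathbf Y\mid\mathbf Z\rangle$. For disjoint sets consider the array

$$
\begin{array}{ll}
\langle \mathbf X,\mathbf Y\mid\mathbf Z\rangle, & \langle \mathbf X,\mathbf Y\mid\mathbf Z\cup\mathbf Y'\rangle,\\
\langle \mathbf X,\mathbf Y'\mid\mathbf Z\rangle, & \langle \mathbf X,\mathbf Y'\mid\mathbf Z\cup\mathbf Y\rangle .
\end{array}
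$$

A symmetric set of statements is a *compositional graphoid* if, for every such array, the following are equivalent:

- (a) it contains $\langle \mathbf X,\mathbf Y\cup\mathbf Y'\mid\mathbf Z\rangle$;
- (b) it contains a statement from each row;
- (c) it contains all four statements.

Here (a)⇒(c) is decomposition and weak union, and (b)⇒(a) is composition, contraction and intersection. The independences of a regular Gaussian distribution form a compositional graphoid. A set of statements is *Markov on* $\mathbf A$ if it contains all m-separations of $\mathcal M$ among subsets of $\mathbf A$. It is *Markov* if this holds for the set of all nodes.

### 1.2 Ancestral graph and graphoid properties

The proofs use four known facts.

**Lemma 1.** In a MAG $\mathcal M$:

1. $\mathbf Z$ m-separates $X$ and $Y$ iff it separates them in $\mathcal M^a_{\mathbf A}$, where $\mathbf A=Ant(\{X,Y\}\cup\mathbf Z)$.
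2. Every minimal separating set for $X$ and $Y$ lies in $Ant(\{X,Y\})$.
3. The m-separations form a compositional graphoid.
4. A compositional graphoid is Markov iff it contains $\langle X,Y\mid Ant(\{X,Y\})\setminus\{X,Y\}\rangle$ for all nonadjacent $X,Y$.

*Proof.* For (1) see Theorem 3.18 of Richardson and Spirtes (2002), and for (2) see Lemma 2 of Claassen et al. (2014). Parts (3) and (4) are Theorems 1 and 3 of Sadeghi and Lauritzen (2014). ∎

For an anterior set $\mathbf A$ it follows that $\mathcal M_{\mathbf A}$ is a MAG with the same m-separations on $\mathbf A$, and that every separation in $\mathcal M^a_{\mathbf A}$ is an m-separation.

It is enough to work with statements between single nodes, an idea due to Matúš (1992); see also Lněnička and Matúš (2007). Given a set of statements, call $Y$ *free for $X$ at* $\mathbf Z$ if the set contains $\langle X,Y\mid\mathbf Z\setminus Y\rangle$.

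**Lemma 2.** For a symmetric set of statements between single nodes, the following are equivalent:

1. it consists of the single-node statements of a compositional graphoid;
2. it obeys the *square rule*: (b)⇒(c) holds for single nodes $X,Y,Y'$;
3. the set of nodes free for $X$ at $\mathbf Z$ never changes when one of them is added to or removed from $\mathbf Z$.

*Proof.* Clearly (1) implies (2). Both (2) and (3) say that two nodes free at $\mathbf Z$ stay free when either is added or removed.

Assume (3), and declare $\langle\mathbf X,\mathbf Y\mid\mathbf Z\rangle$ to hold if all of $\mathbf Y$ is free at $\mathbf Z$ for every $X\in\mathbf X$. Then (a)⇒(c) follows by adding free nodes one at a time. Under (b), adding free nodes where necessary gives a set between $\mathbf Z$ and $\mathbf Z\cup\mathbf Y\cup\mathbf Y'$ at which both $\mathbf Y$ and $\mathbf Y'$ are free. Removing their members gives (a). ∎

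## 2 Bases

We start from the record that an adjacency search leaves behind.

**Definition 1.** A **minimal independence model** $\mathcal I$ for a MAG $\mathcal M$ contains one statement $\langle X,Y\mid\mathbf S_{XY}\rangle$ for each nonadjacent pair, where $\mathbf S_{XY}$ is a minimal separating set. It is a **basis** if every compositional graphoid containing $\mathcal I$ is Markov. It is a **Gaussian basis** if every regular Gaussian distribution satisfying $\mathcal I$ is Markov.

In words: the stored independences of a basis certify the whole model, with no appeal to faithfulness. Every basis is a Gaussian basis.

Minimal independence models come from Claassen, Mooij and Heskes (2013, 2014). They allow several sets per pair, and we keep the single set that their FCI+ algorithm stores. For their purposes any choice works: it identifies the equivalence class, and it yields a hierarchy that separates the *D-sep links*, the pairs that cannot be separated by nodes adjacent to them. For certifying the model, the choice matters.

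**Example 1.** Take the DAG with edges $X_1\to X_2\to X_3$, $X_1\to X_3$, $X_1\to P\leftarrow X_2$, $X_3\to Q$ and $P\to Y\leftarrow Q$. The sets

$$\mathbf S_{X_1Y}=\{P,Q\},\qquad \mathbf S_{X_2Y}=\{P,X_3\},\qquad \mathbf S_{X_3Y}=\{X_1,X_2,Q\}$$

are minimal separating sets. With independent standard normal $\varepsilon_i$, put

$$X_1=\varepsilon_1,\quad X_2=2\varepsilon_1+\varepsilon_2,\quad X_3=\varepsilon_1+\varepsilon_2+\varepsilon_3,\quad Y=\varepsilon_2+\varepsilon_4,\quad P=\varepsilon_5,\quad Q=\varepsilon_6 .$$

The residuals of $X_1,X_2,X_3$ on their separating sets are $\varepsilon_1$, $\varepsilon_1-\varepsilon_3$ and $\varepsilon_3$. All are uncorrelated with $Y$, so the three statements hold. Every other nonadjacent pair contains $P$ or $Q$, so its statement holds for any separating set. Yet the m-separation $\langle X_2,Y\mid\{P,Q\}\rangle$ fails.

Several particular bases are known. Besides Lemma 1(4), see Kang and Tian (2009), Sadeghi and Wermuth (2016), and van der Zander et al. (2019, §4). Closest to our question are two papers that allow nonminimal sets. Pearl and Meshkat (1999) observe that arbitrary separators can fail for linear DAG models, and give a sufficient condition. Lauritzen and Sadeghi (2018) ask which separator systems are bases for compositional graphoids, and exhibit one that is not. Faller and Janzing (2026) study more generally which tests follow from those a discovery algorithm has performed. We know of no earlier condition that is both necessary and sufficient.

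This section derives such a condition (Theorem 1). Section 3 shows that no efficient one exists for Gaussian bases unless P = NP (Theorem 2).

### 2.1 Identifying the critical pairs

The question splits into one combinatorial problem per node. Let $\mathcal H$ be an undirected graph over $\mathbf U$. For $X\in\mathbf U$ and $\mathbf C\subseteq\mathbf U$, let $Co(X,\mathbf C)$ be the connected component of $X$ in the subgraph over $\mathbf C\cup X$.

**Definition 2.** A **system** on $\mathcal H$ gives each $X\in\mathbf U$ a connected set $\mathbf C_X\ni X$. We write $\mathbf L_X=\mathbf C_X\setminus X$. A map $F$ from subsets of $\mathbf U$ to subsets of $\mathbf U$ is **closed** if:

- (C1) $X\in F(\mathbf C)$ implies $F(\mathbf C\cup X)=F(\mathbf C\setminus X)$;
- (C2) whether $X\in F(\mathbf C)$ depends only on $X$ and $Co(X,\mathbf C)$.

The map **contains** the system if $X\in F(\mathbf C_X)$ for all $X$. The system is **complete** if the only closed map containing it is the constant map $F\equiv\mathbf U$.

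In words: $F(\mathbf C)$ lists the nodes that are free for a fixed node $Y$ when $\mathbf C$ is left out of the conditioning set.

Let $Y$ be a node outside the undirected part. Put

$$\mathbf W=Ant(Y)\setminus Y,\qquad \mathbf U=\mathbf W\setminus Pa(Y),\qquad \mathcal H^+=\mathcal M^a_{Ant(Y)} .$$

The set $\mathbf W$ is anterior. Every edge between $Y$ and $\mathbf W$ is directed into $Y$, so the neighbours of $Y$ in $\mathcal H^+$ are exactly its parents. By Lemma 1, for $X\in\mathbf U$ the set $\mathbf S_{XY}$ lies in $\mathbf W$ and separates $X$ from $Y$ in $\mathcal H^+$. Hence the component of $X$ in $\mathcal H^+\setminus\mathbf S_{XY}$ lies in $\mathbf U$.

**Definition 3.** The **local system** of $Y$ is the system on the subgraph $\mathcal H$ of $\mathcal H^+$ over $\mathbf U$ in which $\mathbf C_X$ is the component of $X$ in $\mathcal H^+\setminus\mathbf S_{XY}$.

Once the Markov property holds on $\mathbf W$, only this component matters:

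**Lemma 3.** Let $\mathcal J$ be a compositional graphoid that is Markov on $\mathbf W$. Let $\mathbf Z\subseteq\mathbf W$ separate $X$ from $Y$ in $\mathcal H^+$, and let $\mathbf C$ be the component of $X$ in $\mathcal H^+\setminus\mathbf Z$. Then $\mathcal J$ contains $\langle X,Y\mid\mathbf Z\rangle$ iff it contains $\langle X,Y\mid\mathbf W\setminus\mathbf C\rangle$.

*Proof.* Every node of $\mathbf W\setminus(\mathbf C\cup\mathbf Z)$ is m-separated from $X$ by $\mathbf Z$, and is therefore free for $X$ at $\mathbf Z$. By Lemma 2(3), adding these nodes to $\mathbf Z$ does not affect whether $Y$ is free. ∎

This gives the reduction:

**Lemma 4.** A minimal independence model $\mathcal I$ is a basis iff

1. its restriction to the undirected part is a basis for that part, and
2. the local system of every other node is complete.

*Proof.* Steps 1–3 prove sufficiency and Steps 4–5 necessity.

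*Step 1: set up an induction.* Assume (1) and (2), and let $\mathcal J\supseteq\mathcal I$ be a compositional graphoid. We show by induction on $|\mathbf A|$ that $\mathcal J$ is Markov on every anterior set $\mathbf A$. By Lemma 1(4) and the induction hypothesis, it suffices to obtain

$$\langle X,Y\mid\mathbf A\setminus\{X,Y\}\rangle\in\mathcal J \tag{$*$}$$

for nonadjacent $X,Y$ with $Ant(\{X,Y\})=\mathbf A$.

*Step 2: neither node is anterior to the other.* Suppose first that one of them, say $X$, has an undirected edge. Then $Ant(X)$ is its component in the undirected part. This component is disjoint from $Ant(Y)$ and has no edge to it, since otherwise $X\in Ant(Y)$. So for every pair with one node in each set, the only minimal separating set is $\varnothing$. These statements belong to $\mathcal I$, and composition and weak union give $(*)$.

If neither node has an undirected edge, then $\mathbf A\setminus X$ and $\mathbf A\setminus Y$ are anterior. Let $\mathbf C$ be the component of $X$ in $\mathcal M^a_{\mathbf A}\setminus\mathbf S_{XY}$, and let $\mathbf C'=\mathbf A\setminus(\mathbf C\cup\mathbf S_{XY})$, which contains $Y$. For $X'\in\mathbf C$ and $Y'\in\mathbf C'$, the statement $\langle X',Y'\mid\mathbf S_{XY}\rangle$ is an m-separation. For $(X',Y')=(X,Y)$ it is in $\mathcal I$. Otherwise it avoids $X$ or $Y$, and is in $\mathcal J$ by induction. Composition and weak union again give $(*)$.

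*Step 3: $X$ is anterior to $Y$.* If $Y$ is in the undirected part then so is $\mathbf A$, and (1) applies. Otherwise $X\in\mathbf U$, and $\mathcal J$ is Markov on $\mathbf W$ by induction. Let $F(\mathbf C)$ be the set of nodes of $\mathbf U$ that are free for $Y$ at $\mathbf W\setminus\mathbf C$. Lemma 2(3) gives (C1). Lemma 3 gives (C2) and shows that $F$ contains the local system. By (2) we get $X\in F(\varnothing)$, which is $(*)$.

*Step 4: extend counterexamples from anterior sets.* Let $\mathcal J_0$ be a compositional graphoid on an anterior set $\mathbf A$ that contains the restriction of $\mathcal I$ but is not Markov on $\mathbf A$. Declare $\langle X,X'\mid\mathbf Z\rangle$ to hold if $\{X,X'\}\not\subseteq\mathbf A$, or if $\langle X,X'\mid\mathbf Z\cap\mathbf A\rangle\in\mathcal J_0$. This satisfies Lemma 2(3), because nodes outside $\mathbf A$ are always free and affect no statement. It contains $\mathcal I$ and is not Markov. In particular, (1) is necessary.

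*Step 5: build a counterexample from a closed map.* Let $F\not\equiv\mathbf U$ be closed and contain the local system of $Y$. On $Ant(Y)$, let $\mathcal J_0$ consist of:

- all m-separations $\langle X,X'\mid\mathbf Z\rangle$ with $Y\notin\{X,X'\}$;
- the m-separations $\langle X,Y\mid\mathbf Z\rangle$ with $X\in F(\mathbf U\setminus\mathbf Z)$, and their mirror images.

We check the square rule. If its premise holds, all four statements are m-separations by Lemma 1(3). This settles the case in which $Y$ is not an endpoint. If $Y$ is the common endpoint, the rule follows from (C1). In the remaining case the statements are

$$\langle X,Y\mid\mathbf Z\rangle,\quad\langle X,Y\mid\mathbf Z\cup X'\rangle,\quad\langle X,X'\mid\mathbf Z\rangle,\quad\langle X,X'\mid\mathbf Z\cup Y\rangle .$$

The last two are in $\mathcal J_0$. By Lemma 1(1), the fourth implies $X'\notin Co(X,\mathbf U\setminus\mathbf Z)$. So removing $X'$ leaves this component unchanged, and by (C2) the first statement is in $\mathcal J_0$ iff the second is.

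Thus $\mathcal J_0$ defines a compositional graphoid. It contains the restriction of $\mathcal I$, since $Co(X,\mathbf U\setminus\mathbf S_{XY})=\mathbf C_X$. For any $X\in\mathbf U\setminus F(\mathbf C)$, it omits the m-separation $\langle X,Y\mid\mathbf W\setminus(\mathbf C\cup X)\rangle$. By Step 4, $\mathcal I$ is not a basis. ∎

Two consequences are immediate.

**Corollary 5.**

1. Whether $\mathcal I$ is a basis does not depend on the sets chosen for pairs in which neither node is anterior to the other. This includes all D-sep links.
2. If $\mathbf S_{XY}\subseteq Pa(Y)$ for all $X\in\mathbf U$, the local system of $Y$ is complete.

*Proof.* (1) Such pairs occur in no local system, and inside the undirected part they have the empty separating set. D-sep links are such pairs by Lemma 3 of Claassen et al. (2014).

(2) Here $\mathbf C_X=Co(X,\mathbf U)$. A closed map containing the system has $F(\mathbf U)=\mathbf U$ by (C2), and is constant by (C1). ∎

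So the pairs that are hardest to separate during learning never obstruct certification. Part (2) is a form of the classical local Markov property.

### 2.2 Proofs - Shrinking the system

A closed map has exponentially many arguments. We avoid listing them by rewriting the system itself. Fix a system on $\mathcal H$, and let $Bd(\mathbf C)$ be the set of nodes outside $\mathbf C$ with a neighbour in $\mathbf C$.

**Definition 4.** A set $\mathbf B\subseteq\mathbf C$ is a **block** of $\mathbf C$ if $\mathbf C_X=Co(X,\mathbf C\setminus\mathbf B)$ for all $X\in\mathbf B$. Equivalently, for all $X\in\mathbf B$:

- (B1) $\mathbf L_X\subseteq\mathbf C\setminus\mathbf B$;
- (B2) $Bd(\mathbf C_X)\cap\mathbf C\subseteq\mathbf B$.

In a local system $Bd(\mathbf C_X)=\mathbf S_{XY}\cap\mathbf U$. So (B2) is the closure rule of the FCI+ hierarchy, restricted to $\mathbf C$ and to pairs containing $Y$. Note that the empty set is always a block. Also, $\mathbf B$ is a block of $\mathbf C$ iff its intersection with each component of $\mathbf C$ is a block of that component.

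**Lemma 6.** If a closed map $F$ contains the system and $\mathbf B$ is a block of $\mathbf C$, then $\mathbf B\subseteq F(\mathbf C)=F(\mathbf C\setminus\mathbf B)$.

*Proof.* By (C2), $\mathbf B\subseteq F(\mathbf C\setminus\mathbf B)$. Add the nodes of $\mathbf B$ one at a time and use (C1). ∎

Blocks give two ways to shrink a system.

**Definition 5.** A **move** is one of the following operations.

- (M1) If some $\mathbf L_X$ has a nonempty block $\mathbf B$, replace $\mathbf C_X$ by $Co(X,\mathbf L_X\setminus\mathbf B)$.
- (M2) If some $\mathbf C\subseteq\mathbf U$ has blocks $\mathbf B,\mathbf B'$ whose union is not a block, replace $\mathbf C_X$ by $Co(X,\mathbf C\setminus(\mathbf B\cup\mathbf B'))$ for all $X\in\mathbf B\cup\mathbf B'$.

A system is **reduced** if no move applies.

**Lemma 7.** A move strictly decreases $\sum_X|\mathbf C_X|$. A closed map contains the old system iff it contains the new one.

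*Proof.* No set grows. In (M1), $\mathbf C_X$ loses $\mathbf B$. In (M2) some set changes, because the union was not a block. Now let $F$ be closed and contain either system.

For (M1), let $\mathbf L$ be the old $\mathbf L_X$. As $X\notin\mathbf B$, the set $\mathbf B$ is a block of $\mathbf L$ in both systems, so $F(\mathbf L)=F(\mathbf L\setminus\mathbf B)$ by Lemma 6. By (C2), the old and new requirements on $X$ are $X\in F(\mathbf L)$ and $X\in F(\mathbf L\setminus\mathbf B)$. They are therefore equivalent.

For (M2), put $\mathbf B''=\mathbf B\cup\mathbf B'$, which is a block of $\mathbf C$ in the new system. Whichever system $F$ contains, Lemma 6 gives $\mathbf B''\subseteq F(\mathbf C)$. By (C1), $F$ takes the same value on all sets between $\mathbf C\setminus\mathbf B''$ and $\mathbf C$. Applying (C2) at $\mathbf C\setminus\mathbf B$, $\mathbf C\setminus\mathbf B'$ and $\mathbf C\setminus\mathbf B''$ gives both the old and the new requirements. ∎

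The central step is to show that the two moves miss nothing.

**Lemma 8.** A reduced system is complete iff $\mathbf C_X=\{X\}$ for all $X$.

*Proof.* If all sets are singletons, a closed map containing the system has $F(\varnothing)=\mathbf U$, and is constant by (C1). For the converse we construct a closed map that contains the system and has $F(\varnothing)=\{X:\mathbf C_X=\{X\}\}$.

Since (M2) does not apply, each $\mathbf C$ has a largest block $B(\mathbf C)$. Put $core(\mathbf C)=\mathbf C\setminus B(\mathbf C)$, and define

$$F(\mathbf C)=\{X\in\mathbf U\setminus core(\mathbf C):\ \mathbf C_X=Co(X,core(\mathbf C))\}.$$

Then $F(\mathbf C)\cap\mathbf C=B(\mathbf C)$, and $F(\varnothing)$ has the required value.

*Step 1: a core has no nonempty block.* Let $\mathbf B'$ be a block of $\mathbf L=core(\mathbf C)$. For $X\in B(\mathbf C)$, the set $\mathbf L_X$ is a union of components of $\mathbf L$. Hence $\mathbf B'\cap\mathbf L_X$ is a block of $\mathbf L_X$, and it is empty because (M1) does not apply. It follows that $\mathbf C_X=Co(X,\mathbf L\setminus\mathbf B')$ for $X\in B(\mathbf C)$. The same equality holds for $X\in\mathbf B'$ by assumption. So $B(\mathbf C)\cup\mathbf B'$ is a block of $\mathbf C$, which forces $\mathbf B'=\varnothing$.

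*Step 2: verify (C1).* Let $X\in F(\mathbf C)$, let $\mathbf C'$ be $\mathbf C\cup X$ or $\mathbf C\setminus X$, and put $\mathbf L=core(\mathbf C)$. Then $\mathbf L\subseteq\mathbf C'$ and $\mathbf C'\setminus\mathbf L\subseteq F(\mathbf C)$. So $\mathbf C'\setminus\mathbf L$ is a block of $\mathbf C'$, and is contained in $B(\mathbf C')$. Consequently $\mathbf C'\setminus B(\mathbf C')=\mathbf L\setminus B(\mathbf C')$, which makes $B(\mathbf C')\cap\mathbf L$ a block of $\mathbf L$. By Step 1 it is empty. Thus $core(\mathbf C')=\mathbf L$ and $F(\mathbf C')=F(\mathbf C)$.

*Step 3: verify (C2) and containment.* By Step 2, $X\in F(\mathbf C)$ iff $X\in F(\mathbf C\cup X)$, that is, iff $X\in B(\mathbf C\cup X)$. Blocks are determined componentwise, so this holds iff $X\in B(Co(X,\mathbf C))$. This proves (C2). Finally, $\{X\}$ is a block of $\mathbf C_X$, so $X\in F(\mathbf C_X)$. ∎

Move (M2) quantifies over all subsets of $\mathbf U$. However, (B1) and (B2) are Horn conditions, so standard forward propagation finds a suitable subset.

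**Lemma 9.** For $|\mathbf U|\le N$, one can perform a move, or establish that the system is reduced, in time $O(N^4)$.

*Proof.* Compute all sets $Bd(\mathbf C_X)$, and try each pair $X,X'$ with $X'\in\mathbf L_X$.

For (M1), take $\mathbf C=\mathbf L_X$ and grow the least set $\mathbf B\ni X'$ that satisfies (B2). Every block containing $X'$ contains $\mathbf B$, and (B1) passes to subsets of a block. So $X'$ lies in a block iff $\mathbf B$ satisfies (B1).

For (M2), a union of two blocks always satisfies (B2). It violates (B1) iff one block contains a node $X$ and the other a node $X'\in\mathbf L_X$. Grow the least triple $(\mathbf B,\mathbf B',\mathbf C)$ such that:

- $X\in\mathbf B$ and $X'\in\mathbf B'$;
- $\mathbf C_Z\subseteq\mathbf C$ for all $Z\in\mathbf B\cup\mathbf B'$;
- both $\mathbf B$ and $\mathbf B'$ satisfy (B2).

It remains to check that $\mathbf L_Z\cap\mathbf B=\varnothing$ for $Z\in\mathbf B$, and likewise for $\mathbf B'$. If this fails for the least triple, it fails for every larger one.

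In each propagation a node enters each set at most once, at cost $O(N)$. There are at most $N^2$ pairs to try. ∎

The first main result follows.

**Theorem 1.** Let $\mathcal I$ be a minimal independence model for a MAG over $N$ nodes. Apply moves to each local system, in any order, until it is reduced. Then $\mathcal I$ is a basis iff all resulting sets are singletons and the restriction of $\mathcal I$ to the undirected part is a basis for that part.

If there is no selection bias, or if the undirected part is chordal, this decides whether $\mathcal I$ is a basis in time $O(N^7)$, with no bound on the node degree.

*Proof.* The criterion follows from Lemmas 4, 7 and 8. There are at most $N$ local systems. Each admits at most $N^2$ moves by Lemma 7, and Lemma 9 bounds the cost of a move.

A chordal graph has the same separations as a DAG obtained by orienting it along a perfect ordering (Lauritzen, 1996). Being a basis depends only on the separations. So a chordal undirected part is handled by applying the criterion to that DAG. ∎

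The criterion can depend on global features of the graph.

**Example 2.** Let $\mathcal H$ be a cycle with nodes $1,\dots,n$, where $n\ge4$, and let $\mathbf C_i=\{i-1,i,i+1\}$. This is a local system of a DAG: give each node a private child and each edge a common child, make all these children parents of $Y$, and let $\mathbf S_{iY}$ be the moral neighbours of $\mathbf C_i$.

For even $n$, the two parity classes are blocks of $\mathbf U$, and one move (M2) leaves only singletons. For odd $n$, (M1) fails by (B1). Move (M2) would need, up to symmetry, $i\in\mathbf B$ and $i+1\in\mathbf B'$. This forces $i+2\in\mathbf B$, $i+3\in\mathbf B'$, and so on around the cycle, until $i+1\in\mathbf B$ violates (B1). So the system is complete exactly when $n$ is even.

## 3 Gaussian bases

Gaussian distributions obey more implications than the axioms provide. For arbitrary lists of premises, Gaussian implication is complete for the universal theory of the reals (Boege, 2022). We show that hardness persists when the premises are one minimal separation for each missing edge of a sparse DAG.

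### 3.1 Proofs - From separating sets to equations

For Gaussian distributions a local system is a set of linear equations.

**Lemma 10.** Let $\mathcal M$ be a DAG in which every node is an ancestor of $Y$. Consider a regular Gaussian distribution that is Markov on $\mathbf W$. Let $K$ be the inverse of the covariance matrix of $\mathbf W$, and let $\beta$ be the coefficients of the regression of $Y$ on $\mathbf W$. For $X\in\mathbf U$, the statement $\langle X,Y\mid\mathbf S_{XY}\rangle$ holds iff

$$\beta_X=K_{X\mathbf L_X}\,(K_{\mathbf L_X\mathbf L_X})^{-1}\,\beta_{\mathbf L_X},\tag{1}$$

where the right side is $0$ for $\mathbf L_X=\varnothing$. The distribution is Markov iff $\beta_{\mathbf U}=0$.

*Proof.* Put $\mathbf C=\mathbf C_X$. By Lemma 3 we may condition on $\mathbf W\setminus\mathbf C$. The conditional covariance matrix of $\mathbf C$ is then $(K_{\mathbf C\mathbf C})^{-1}$, so its conditional covariance with $Y$ is $(K_{\mathbf C\mathbf C})^{-1}\beta_{\mathbf C}$. By block inversion, the entry for $X$ is a positive multiple of the difference between the two sides of (1). The last claim follows from Lemma 1(4). ∎

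The next definition describes the equations that we will realize.

**Definition 6.** A **layout** has a set $\mathbf R$ of at least two *sources* and a set $\mathbf D$ of *coordinates*. Each source $X$ has sets $\mathbf D_X\subseteq\mathbf D$ and $\mathbf L_X\subseteq\mathbf R\setminus X$. We require $\mathbf L_X\cup X$ to be connected in the graph that joins sources with a common coordinate.

A **loading** gives each source a vector $z_X\in\mathbb R^{\mathbf D}$ with support in $\mathbf D_X$ and $\|z_X\|<1$. It defines a positive definite matrix by

$$K_{XX}=1,\qquad K_{XX'}=z_X\cdot z_{X'}\quad(X\ne X').$$

The layout is **singular** if, for some loading, equations (1) have a nonzero solution $\beta\in\mathbb R^{\mathbf R}$.

**Lemma 11.** From a layout one can construct in polynomial time a DAG with a minimal independence model that is a Gaussian basis iff the layout is not singular. If each source has at most $k\ge1$ coordinates and each coordinate belongs to at most $k$ sources, the DAG has degree at most $k+2$.

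*Proof.* *Step 1: construct the DAG.* Start from $\mathbf R\cup\mathbf D$, with edges $X\to D$ for $D\in\mathbf D_X$. Add two full binary trees, with edges directed towards their roots. Each tree has one leaf for every node of $\mathbf R\cup\mathbf D$, and that node is the only parent of the leaf. The two roots are the parents of a last node $Y$. The degree bound is immediate.

*Step 2: choose the separating sets.* For a nonadjacent pair in $\mathbf W$, choose a minimal separating subset of the parents of the later node in a topological order. By Lemma 4 and Corollary 5(2), these statements form a basis for $\mathcal M_{\mathbf W}$.

Put $\mathbf C_X=\mathbf L_X\cup X$ for sources, and $\mathbf C_X=\{X\}$ for the other nodes of $\mathbf U$. Let $\mathbf S_{XY}$ consist of the nodes outside $\mathbf C_X$ that are adjacent to it in the moral graph. This set separates $X$ from $Y$, and the component of $X$ is $\mathbf C_X$. It is minimal provided each member has a path to $Y$ in the moral graph that avoids the other members. There are two cases.

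- If $X\in\mathbf R\cup\mathbf D$, each member is a leaf attached to $\mathbf C_X$, or a node of $\mathbf R\cup\mathbf D$ whose own leaves are outside $\mathbf S_{XY}$. In either case follow a tree to $Y$.
- If $X$ is a tree node, the members are its child, its parents, and the other parent of its child. From the child, follow the tree to $Y$. From any other member, go against the arrows until reaching $\mathbf R\cup\mathbf D$, and continue through the other tree.

*Step 3: compare the equations.* A regular Gaussian distribution that satisfies these statements is Markov on $\mathbf W$. It is therefore a linear structural model there, with coefficients $b_{ZX}$ and error variances $\psi_Z>0$. For distinct sources,

$$K_{XX'}=\sum_{D\in\mathbf D}\frac{b_{DX}b_{DX'}}{\psi_D},\qquad K_{XX}\ge\frac1{\psi_X}+\sum_{D\in\mathbf D}\frac{b_{DX}^2}{\psi_D}.$$

Rescale the sources so that $K_{XX}=1$. Then $z_X(D)=b_{DX}/\sqrt{\psi_D}$ is a loading. By Lemma 10, $\beta$ solves (1) on $\mathbf R$ and vanishes on $\mathbf U\setminus\mathbf R$. If the distribution is not Markov, then $\beta_{\mathbf R}\ne0$, so the layout is singular.

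Conversely, take a loading with a nonzero solution $\beta$. Let the sources be independent normal variables with variances $1/(1-\|z_X\|^2)$. With independent standard normal errors, put

$$D=\sum_{X\in\mathbf R}z_X(D)\,X+\varepsilon_D,\qquad Y=\sum_{X\in\mathbf R}\beta_XX+\varepsilon_Y,$$

and let each tree node equal its own error. This distribution is Markov on $\mathbf W$, and its matrix $K$ agrees on $\mathbf R$ with that of the loading. By Lemma 10 it satisfies all chosen statements and is not Markov. ∎

### 3.2 Proofs - Building the circuit

We now arrange equations (1) in a feedback loop whose largest possible gain measures the maximum cut of a graph $\Gamma$.

For each vertex $v$ of $\Gamma$, introduce two coordinates $v,\bar v$, called opposite *literals*. Add a source $E_v$ with coordinates $\{v,\bar v\}$ and $\mathbf L_{E_v}=\varnothing$, so that $\beta_{E_v}=0$. For $\ell\in\{v,\bar v\}$ put $p_\ell=z_{E_v}(\ell)^2$. Every loading has $p_v+p_{\bar v}<1$.

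A *port* is a source $T$ with a single coordinate $d_T$. This coordinate is not a literal and belongs to no other port. Ports are linked by gates.

**Definition 7.** The ports of a gate are distinct.

- A **sum gate** with inputs $T_1,\dots,T_r$ and output $T$ adds a source $G$ with coordinates $d_{T_1},\dots,d_{T_r},d_T$. It sets $\mathbf L_G=\{T_1,\dots,T_r\}$ and $\mathbf L_T=\{G\}$.
- A **literal gate** for $\ell\in\{v,\bar v\}$, with input $T_1$ and output $T$, adds a source $J$ with coordinates $d_{T_1},\ell$ and a source $G$ with coordinates $\bar\ell,d_T$. It sets $\mathbf L_J=\{T_1\}$, $\mathbf L_G=\{J,E_v\}$ and $\mathbf L_T=\{G\}$.

Both gates meet the connectivity requirement of Definition 6. Their gains have sharp bounds:

**Lemma 12.** The equations of a sum gate and of a literal gate imply, respectively,

$$\beta_T^2\le\tfrac14\sum_i\beta_{T_i}^2\qquad\text{and}\qquad\beta_T^2\le\tfrac1{16}\,p_\ell\,\beta_{T_1}^2 .$$

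Now allow vectors of norm $1$. Suppose the ports and the $E_v$ have unit vectors, all $p_\ell$ lie in $(0,1)$, and the input coefficients are positive. Then unit vectors for the added sources can be chosen so that equality holds and $\beta_T>0$.

*Proof.* In a sum gate the inputs have disjoint coordinates, so (1) gives

$$\beta_T=K_{TG}\sum_iK_{GT_i}\beta_{T_i}.$$

Also $K_{TG}^2+\sum_iK_{GT_i}^2\le\|z_G\|^2\le1$. The bound follows from the Cauchy–Schwarz inequality and $x(1-x)\le1/4$. For equality, choose the unit vector $z_G$ so that $K_{TG}=1/\sqrt2$ and $(K_{GT_i})_i$ is a positive multiple of $(\beta_{T_i})_i$.

In a literal gate write $E=E_v$ and $p=p_\ell$. Since $K_{GJ}=0$ and $\beta_E=0$, equations (1) give

$$\beta_T=-K_{TG}K_{GE}\cdot\frac{K_{JE}K_{JT_1}}{1-K_{JE}^2}\cdot\beta_{T_1}.$$

Let $z_J$ have entries $a,b$ at $d_{T_1},\ell$. The numerator has absolute value at most $|ab|\sqrt p$. The denominator is positive, and satisfies

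$$1-pb^2\ \ge\ a^2+(1-p)b^2\ \ge\ 2|ab|\sqrt{1-p}.$$

So the fraction has absolute value at most $\sqrt p/(2\sqrt{1-p})$. Moreover,

$$|K_{TG}K_{GE}|\le\tfrac12\sqrt{p_{\bar\ell}}\le\tfrac12\sqrt{1-p}.$$

Multiplying gives the bound. For equality take $a^2+b^2=1$ and $a^2=(1-p)b^2$. Let both entries of $z_G$ be $\pm1/\sqrt2$, with signs that make $\beta_T$ positive. ∎

This leads to the second main result.

**Theorem 2.** Deciding whether a minimal independence model is a Gaussian basis is coNP-hard, even for DAGs with node degree at most $68$.

*Proof.* It is NP-complete to decide whether a graph $\Gamma$ of maximum degree three has a cut with more than $\kappa$ edges (Yannakakis, 1978). We may assume $1\le\kappa\le|E(\Gamma)|$. We build a layout that is singular iff such a cut exists.

*Step 1: build a circuit.* Consider acyclic networks of gates with one initial port $T_0$, in which every other port is the output of exactly one gate. Give $T_0$ the *value* $1$. Compute the other values by reading the bounds of Lemma 12 as equalities for $\beta_T^2$.

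A sum gate with one input multiplies a value by $1/4$. Sixty-four such gates in parallel, followed by a sum gate with 64 inputs, multiply it by $4$. By appending one or two of these multipliers to a gate, we can copy a value, add two values, or multiply a value by $p_\ell$.

Let $q$ be the least power of four with $q\ge\kappa$. Using binary trees for copying and adding, build a network of polynomial size whose last gate has output value

$$\Phi(p)=\frac1q\Big(q-\kappa+\sum_{uv\in E(\Gamma)}(p_up_{\bar v}+p_{\bar u}p_v)\Big).$$

The constant $q-\kappa$ is a sum of copies of the initial value. Each port feeds at most 64 gates, and each literal has at most three literal gates.

Finally, identify the output port of the last gate with $T_0$. This gives a layout that satisfies Lemma 11 with $k=66$.

*Step 2: reduce to one equation.* Fix a loading $z$. Taken in the order of the gates, equations (1) express every coefficient as a multiple of $\beta_{T_0}$. The last equation then reads $\beta_{T_0}=\gamma(z)\beta_{T_0}$, for a number $\gamma(z)$. So the layout is singular iff $\gamma(z)=1$ for some loading. Lemma 12 gives $\gamma(z)^2\le\Phi(p)$.

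*Step 3: all cuts have at most $\kappa$ edges.* If $p_v+p_{\bar v}=1$ for all $v$, the sum in $\Phi$ is the expected size of a cut in which each vertex $v$ independently takes the first side with probability $p_v$. The sum is therefore at most $\kappa$.

A loading has $p_v+p_{\bar v}\le\lambda$ for all $v$, with some $\lambda<1$. By monotonicity and homogeneity, the sum is then at most $\lambda^2\kappa<\kappa$. Hence $\Phi(p)<1$, and the layout is not singular.

*Step 4: some cut has more than $\kappa$ edges.* Choose $p_v\in(0,1)$ and $p_{\bar v}=1-p_v$ so close to the indicator of this cut that $\Phi(p)>1$. Applying Lemma 12 gate by gate gives unit vectors $z^*$ with $\gamma(z^*)=\sqrt{\Phi(p)}>1$.

The function $t\mapsto\gamma(tz^*)$ is continuous on $[0,1]$, since each denominator $1-K_{JE}^2$ is at least $1-p_\ell>0$. It vanishes at $t=0$, so it equals $1$ at some $t<1$. For this $t$ the vectors $tz^*$ form a loading, and the layout is singular.

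By Lemma 11, the resulting minimal independence model is a Gaussian basis iff $\Gamma$ has no cut with more than $\kappa$ edges. ∎

Note that the criterion of Theorem 1 needs no data. Without selection bias, a minimal independence model that fails it is also easy to repair. At each failing node $Y$, replace the sets $\mathbf S_{XY}$ for $X\in\mathbf U$ by minimal separating subsets of $Pa(Y)$. By Corollary 5 the result is a basis. For node degree at most $k$, checking the new statements takes fewer than $N^2$ tests with at most $k$ conditioning variables each, and no D-sep link has to be tested again.

Two cases remain open: the complexity of recognizing bases for nonchordal undirected graphs, and the question of Lauritzen and Sadeghi for arbitrary nonminimal separating sets.

## References

T. Boege. *The Gaussian conditional independence inference problem.* PhD thesis, Otto-von-Guericke-Universität Magdeburg, 2022.

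T. Claassen, J. M. Mooij, and T. Heskes. Learning sparse causal models is not NP-hard. In *UAI*, 2013. arXiv:1309.6824.

T. Claassen, J. M. Mooij, and T. Heskes. Proof supplement - Learning sparse causal models is not NP-hard. arXiv:1411.1557, 2014.

P. M. Faller and D. Janzing. On different notions of redundancy in conditional-independence-based discovery of graphical models. In *AISTATS*, 2026. arXiv:2502.08531.

C. Kang and J. Tian. Markov properties for linear causal models with correlated errors. *Journal of Machine Learning Research*, 10:41–70, 2009.

S. Lauritzen. *Graphical Models.* Oxford University Press, 1996.

S. Lauritzen and K. Sadeghi. Unifying Markov properties for graphical models. *Annals of Statistics*, 46, 2018. arXiv:1608.05810.

R. Lněnička and F. Matúš. On Gaussian conditional independence structures. *Kybernetika*, 43:327–342, 2007.

F. Matúš. Ascending and descending conditional independence relations. In *Transactions of the 11th Prague Conference on Information Theory*, 1992.

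J. Pearl and P. Meshkat. Testing regression models with fewer regressors. In *Artificial Intelligence and Statistics*, 1999.

T. Richardson and P. Spirtes. Ancestral graph Markov models. *Annals of Statistics*, 30:962–1030, 2002.

K. Sadeghi and S. Lauritzen. Markov properties for mixed graphs. *Bernoulli*, 20:676–696, 2014.

K. Sadeghi and N. Wermuth. Pairwise Markov properties for regression graphs. *Stat*, 5, 2016. arXiv:1512.09016.

B. van der Zander, M. Liśkiewicz, and J. Textor. Separators and adjustment sets in causal graphs: complete criteria and an algorithmic framework. *Artificial Intelligence*, 270:1–40, 2019.

M. Yannakakis. Node- and edge-deletion NP-complete problems. In *STOC*, 1978.
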